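# The Batch Size Limit of Fisher Information Concentration under Dynamical Isometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Hayase and Karakida showed that, in a network of depth $L$ achieving dynamical isometry, the non-zero spectrum of the Fisher information matrix (FIM) of one sample concentrates at a maximum of order $L$. They left the case of $N$ samples open. We determine how far the concentration can be extended. The answer depends on the contraction $R$, the number of times the network halves the squared distance between two inputs. For positively correlated inputs and arbitrary critically scaled activations, we prove that the largest eigenvalue of the FIM is at least of order $L/N+L/(1+R)$. Conversely, for every $1\le R\le L$, we construct an exactly isometric network with contraction at most $R$ and largest eigenvalue at most $(\sqrt{L/N}+6\sqrt{L/R})^2$. Thus concentration at the maximum is achievable precisely when $N=o(R)$. A depth-independent full-batch learning rate is compatible with exact dynamical isometry, but only if the network contracts its inputs exponentially in the depth.

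## 1 Introduction

Very deep neural networks are hard to train unless they are initialized with care. Dynamical isometry is the requirement that all singular values of the input-output Jacobian be close to one (Saxe et al., 2014; Pennington et al., 2018). It controls backpropagated signals. The stable learning rate, however, is set by the largest eigenvalue of the Fisher information matrix (FIM).

Hayase and Karakida (2021) connected the two notions. They proved that under dynamical isometry the non-zero spectrum of the *conditional* FIM, the FIM of a single sample, concentrates at its maximum, and that this maximum is proportional to the depth $L$. For $N$ samples they proved that the mean eigenvalue of the dual FIM has order $L/N$. In their experiments the maximum followed the same law for small $N$ and departed from it for large $N$. They named the restriction to small batches as a limitation of their theory.

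We ask how large a batch can be before concentration must fail, if the activations may be chosen freely. Consider wide orthogonal networks that preserve the norm of the signal and the mean squared norm of the gradient. Say that the *contraction* is at most $R$ if the squared distance between any two inputs shrinks by a factor of at most $2^R$. Let the inputs have pairwise correlations at least $c>0$, and let $\lambda_{\max}$ be the largest eigenvalue of the FIM divided by the width.

Our main result is a lower bound for all activations, even those that vary with the layer, the depth and the batch (Theorem 4.2). In the wide limit,
$$\lambda_{\max}\ \ge\ \frac LN\Big(1+c^2\,\frac{N-1}{1+R}\Big).\tag{1}$$

Secondly, this bound has the optimal order (Theorem 4.4). For every $1\le R\le L$, there is a network with orthogonal Jacobians and contraction at most $R$ such that
$$\lambda_{\max}\ \le\ \frac LN\Big(1+6\sqrt{N/R}\Big)^2.\tag{2}$$
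The estimate holds for the actual largest eigenvalue, not only for the edge of the limit spectrum. For $R=L\le N$ it gives $\lambda_{\max}\le49$, although the corresponding eigenvalue for each single sample is $L$.

Lastly, any such construction needs non-monotone activations (Corollary 4.3). For the hard tanh and shifted ReLU networks of Hayase and Karakida, concentration already fails for two positively correlated samples, and $\lambda_{\max}$ has order $L$ for every batch size.

### 1.1 Related Works

**Dynamical isometry.** Collins and Hayase (2023) proved the asymptotic freeness assumed by Hayase and Karakida, for one input. Appendix A adapts their invariance argument to a batch. Activations with orthogonal Jacobians were studied by Anil et al. (2019). Rosseau et al. (2026) propose layer-wise isometry as a surrogate for an isotropic batch kernel when the inputs are nearly orthogonal. Our results show what isotropy costs when the inputs are correlated.

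**Fisher information and neural tangent kernel.** Karakida et al. (2019) estimate the largest Fisher eigenvalue through the scalar neural tangent kernel (NTK). For a fixed critical activation, Hayou et al. (2019) and Xiao et al. (2020) show that the off-diagonal entries of that kernel grow linearly in depth. This route cannot give (1), because a single layer can make those entries bounded (Section 4.1). To our knowledge, neither a bound uniform over activations nor a matching construction was known. The decorrelation of gradients that we exploit is the "shattering" of Balduzzi et al. (2017).

**Borrowed ideas.** We use the Hermite expansion of the correlation map (Daniely et al., 2016). Our effective depth is the magnitude of a finite subset of the line (Leinster, 2013), and Lemma 4.1(i) is its known variational property. Approximating a contraction by fine zigzags is the simplest case of convex integration (Gromov, 1986). Splitting a free product by the first letter of a word is a standard tool for norm estimates (Haagerup, 1979).

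## 2 Preliminaries

### 2.1 Settings

**Network architecture.** Fix $L,N\ge2$. Let $W_\ell=\sigma_\ell O_\ell$, where $\sigma_\ell>0$ and $O_1,\dots,O_L$ are independent Haar orthogonal $M\times M$ matrices. Set
$$x^0=x,\qquad h^\ell=W_\ell x^{\ell-1},\qquad x^\ell=\varphi^\ell(h^\ell),\qquad f_\theta(x)=h^L,$$
with $\theta=(W_1,\dots,W_L)$. Each $\varphi^\ell$ is non-constant, Lipschitz, and $C^1$ outside a finite set. It may depend on anything except $M$ and the weights. For the $n$-th input, write
$$D_\ell(n)=\partial x^\ell/\partial h^\ell,\qquad B_\ell(n)=\partial h^L/\partial h^\ell,\qquad J(n)=B_1(n)W_1 .$$

**Inputs.** The inputs $x(1),\dots,x(N)$ are deterministic, and
$$M^{-1}\langle x(m),x(n)\rangle\to q_0\,C_0(m,n).$$
Here $q_0>0$, and $C_0$ is positive definite with unit diagonal. The limit $M\to\infty$ is always taken first, and it is a limit in probability.

**Fisher information matrix.** For the squared loss, the FIM is
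$$\mathcal I(\theta)=\frac1N\sum_n\partial_\theta f_\theta(x(n))^\top\partial_\theta f_\theta(x(n)).$$
Its dual is the $NM\times NM$ matrix $H$ with blocks
$$H(m,n)=\frac1M\,\partial_\theta f_\theta(x(m))\,\partial_\theta f_\theta(x(n))^\top=\sum_{\ell=1}^L\frac{\langle x^{\ell-1}(m),x^{\ell-1}(n)\rangle}{M}\,B_\ell(m)B_\ell(n)^\top .$$
The diagonal blocks are the dual conditional FIMs of Hayase and Karakida. We put
$$\lambda_{\max}=\|\mathcal I(\theta)\|/M=\|H\|/N .$$

**Spectral distribution.** Let $\mu$ be the limit spectral distribution of $H$. Denote its mean by $\bar\mu$ and the maximum of its support by $\|\mu\|_\infty$. Its relative variance is
$$V=\bar\mu^{-2}\int t^2\mu(dt)-1 .$$
Along a sequence of networks, the spectrum *concentrates at the maximum* if $\|\mu\|_\infty/\bar\mu\to1$. Equivalently, $\mu$ rescaled by its maximum tends to a point mass at one.

**Contraction.** Let $\operatorname{tr}$ denote the normalized trace. For $m\ne n$, define $R_{mn}$ by
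$$2^{-R_{mn}}=\lim_{M\to\infty}\frac{\|f_\theta(x(m))-f_\theta(x(n))\|^2}{\operatorname{tr}\big(J(n)J(n)^\top\big)\,\|x(m)-x(n)\|^2}.$$
This compares the true separation of two outputs with the separation that the Jacobian predicts. The contraction of the network is $\max_{m\ne n}R_{mn}$.

### 2.2 Free Probability Theory

Let $\tau$ be a faithful tracial state on a $C^*$-algebra. We use three known facts.

**(F1) Mixed moments.** If $\{A,A'\}$ is free from $p$, then $\tau(Ap)=\tau(A)\tau(p)$ and
$$\tau(ApA'p)=\tau(AA')\tau(p)^2+\tau(A)\tau(A')\big(\tau(p^2)-\tau(p)^2\big).$$

**(F2) Asymptotic freeness** (Collins and Śniady, 2006). Take finitely many tuples of deterministic matrices, each with bounded norms and convergent joint moments. Conjugate each tuple by its own independent Haar orthogonal matrix. Then their joint moments converge in probability to those of free tuples.

**(F3) Strong convergence** (Fan et al., 2021, Section 4.2). A tuple converges *strongly* if the normalized trace and the norm of every $*$-polynomial converge to those of a limit tuple. If a deterministic tuple converges strongly, then almost surely so does its union with independent normalized GOE matrices. Strong convergence is preserved by continuous functional calculus, and it extends to polynomials with matrix coefficients (Male, 2012, Proposition 7.3).

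## 3 Propagation of Correlations

### 3.1 Recursive Equations

Define $q_\ell$ and the correlation matrices $C_\ell$ by
$$q_\ell C_\ell(m,n)=\mathbb E\big[\varphi^\ell(Z^\ell_m)\varphi^\ell(Z^\ell_n)\big],\qquad Z^\ell\sim\mathcal N(0,\sigma_\ell^2q_{\ell-1}C_{\ell-1}).$$
Each $C_\ell$ is positive definite, since $\varphi^\ell$ is continuous and non-constant.

For $1\le\ell<L$, let $(d_\ell(n))_{n\le N}$ be commuting self-adjoint elements with the joint law of $(\sigma_{\ell+1}(\varphi^\ell)'(Z_n^\ell))_{n\le N}$. Take the tuples of different layers to be free. Put
$$b_L(n)=1,\qquad b_\ell(n)=d_{L-1}(n)\cdots d_\ell(n).$$

**Lemma 3.1.** *The normalized Gram matrix of $(x^\ell(n))_n$ converges to $q_\ell C_\ell$. The moments of $J(n)J(n)^\top$ converge to those of $\sigma_1^2b_1(n)b_1(n)^*$. The moments of $H$ converge to those of the block operator*
$$\mathbf H(m,n)=\sum_{\ell=1}^Lq_{\ell-1}C_{\ell-1}(m,n)\,b_\ell(m)b_\ell(n)^*.$$

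The proof is in Appendix A. Fix a pair $(m,n)$, and write $c_\ell=C_\ell(m,n)$ and
$$\chi_\ell=\tau(d_\ell(n)^2),\qquad e_\ell=\frac{\tau(d_\ell(m)d_\ell(n))}{\chi_\ell},\qquad v_\ell=\frac{\tau(d_\ell(m)^2d_\ell(n)^2)}{\chi_\ell^2}-1 .$$
Also set
$$w_\ell=q_{\ell-1}\prod_{i=\ell}^{L-1}\chi_i,\qquad E_{k\ell}=E_{\ell k}=\prod_{i=\ell}^{k-1}e_i\quad(\ell\le k).$$

**Proposition 3.2.** *We have $\bar\mu=\sum_\ell w_\ell$ and*
$$\tau\big(\mathbf H(m,n)\mathbf H(m,n)^*\big)=\sum_{k,\ell=1}^L w_kc_{k-1}\,w_\ell c_{\ell-1}\,E_{k\ell}\,\beta_{\max(k,\ell)},\tag{3}$$
*where*
$$\beta_L=1,\qquad\beta_k-1=e_k^2(\beta_{k+1}-1)+v_k.\tag{4}$$

*Proof.* Let $A_k(n)=b_k(n)^*b_k(n)$, so that $A_k(n)=d_k(n)A_{k+1}(n)d_k(n)$. By (F1), $\tau(A_k(n))=\prod_{i\ge k}\chi_i$. This gives the formula for $\bar\mu$.

Define $\beta_k=\tau(A_k(m)A_k(n))/\prod_{i\ge k}\chi_i^2$. With $p=d_k(m)d_k(n)$, traciality gives
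$$\tau(A_k(m)A_k(n))=\tau\big(A_{k+1}(m)\,p\,A_{k+1}(n)\,p\big).$$
Now (F1) yields (4).

For $\ell\le k$, write $b_\ell(n)=b_k(n)j(n)$ with $j(n)=d_{k-1}(n)\cdots d_\ell(n)$. The elements $j(m),j(n)$ are free from $A_k(m),A_k(n)$. Hence
$$\tau\big(b_\ell(m)b_\ell(n)^*b_k(n)b_k(m)^*\big)=\tau\big(j(m)j(n)^*\big)\,\tau\big(A_k(n)A_k(m)\big)=\beta_k\prod_{i=\ell}^{k-1}\chi_ie_i\prod_{i\ge k}\chi_i^2 .$$
The case $\ell>k$ follows by taking adjoints. Summing over $k$ and $\ell$ proves (3). ∎

Next we express the contraction through the same quantities. Expand $z\mapsto q_\ell^{-1/2}\varphi^\ell(\sigma_\ell\sqrt{q_{\ell-1}}\,z)$ in orthonormal Hermite polynomials, with coefficients $a_j$, and let $F_\ell(c)=\sum_ja_j^2c^j$. Mehler's formula, applied to this function and to its derivative, gives
$$F_\ell(1)=1,\qquad c_\ell=F_\ell(c_{\ell-1}),\qquad e_\ell=\frac{F_\ell'(c_{\ell-1})}{F_\ell'(1)},\qquad F_\ell'(1)=\chi_\ell\,\frac{\sigma_\ell^2q_{\ell-1}}{\sigma_{\ell+1}^2q_\ell}.\tag{5}$$
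If $c_0\ge0$, then all $c_\ell$ and $e_\ell$ lie in $[0,1]$. In that case Mehler's formula for the squared derivative gives $v_\ell\ge0$, and so $\beta_k\ge1$.

By Lemma 3.1 and telescoping in (5), for $m\ne n$,
$$2^{-R_{mn}}=\frac{\sigma_L^2q_{L-1}(1-c_{L-1})}{\sigma_1^2q_0(1-c_0)\prod_\ell\chi_\ell}=\prod_{\ell=1}^{L-1}r_\ell,\qquad r_\ell=\frac{1-F_\ell(c_{\ell-1})}{F_\ell'(1)\,(1-c_{\ell-1})}.\tag{6}$$

We call a network *critical* if all $\sigma_\ell$, $q_\ell$ and $\chi_\ell$ equal one. A critical network has $\bar\mu=L$.

### 3.2 An Example: The Absolute Value

Take $\varphi^\ell(x)=|x|$ and $\sigma_\ell=q_0=1$. This network is critical and its Jacobians are orthogonal. Hence $\mathbf H(n,n)=L$ and $\beta_k=1$.

Write $c_\ell=\cos\vartheta_\ell$. Then $e_{\ell+1}=1-2\vartheta_\ell/\pi$ and
$$\cos\vartheta_{\ell+1}=\cos\vartheta_\ell+\tfrac2\pi(\sin\vartheta_\ell-\vartheta_\ell\cos\vartheta_\ell).$$
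So $\vartheta_\ell$ decreases to zero, with $\vartheta_{\ell+1}=\vartheta_\ell-\frac2{3\pi}\vartheta_\ell^2+O(\vartheta_\ell^3)$. It follows that $\vartheta_\ell\sim3\pi/(2\ell)$ and $1-e_\ell\sim3/\ell$, as in the ReLU computation of Hayou et al. (2019). By (3) and dominated convergence,
$$\lim_{L\to\infty}V=(N-1)\int_0^1\!\!\int_0^1\Big(\frac{\min(s,t)}{\max(s,t)}\Big)^3ds\,dt=\frac{N-1}4 .$$
Each conditional FIM is perfectly concentrated, and yet the FIM of any two samples is not.

## 4 Analysis through Effective Depth

### 4.1 A Lower Bound for All Activations

Formula (3) says that the contributions of different layers to an off-diagonal block add coherently until the derivatives of the two samples decorrelate. We count the incoherent contributions by the *effective depth*
$$\Lambda_{mn}=1+\sum_{\ell=1}^{L-1}t_\ell,\qquad t_\ell=\frac{1-e_\ell}{1+e_\ell}.$$
The key point is that each additional unit of effective depth costs at least one unit of contraction.

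**Lemma 4.1.** *Let $m\ne n$ and $C_0(m,n)\ge0$. Then:*

*(i) $\sum_{k,\ell}p_kp_\ell E_{k\ell}\ge(\sum_\ell p_\ell)^2/\Lambda_{mn}$ for every $p\in\mathbb R^L$.*

*(ii) $\Lambda_{mn}\le\min\{L,\,1+R_{mn}\}$.*

*Proof.* (i) Let $\zeta_0,\dots,\zeta_{L-1}$ be orthonormal vectors. Put
$$\eta_1=\zeta_0,\qquad\eta_{\ell+1}=e_\ell\eta_\ell+\sqrt{1-e_\ell^2}\,\zeta_\ell,\qquad\omega=\zeta_0+\sum_{\ell=1}^{L-1}\sqrt{t_\ell}\,\zeta_\ell .$$
Then $\langle\eta_k,\eta_\ell\rangle=E_{k\ell}$ and $\|\omega\|^2=\Lambda_{mn}$. Since $\sqrt{(1-e_\ell^2)t_\ell}=1-e_\ell$, induction gives $\langle\eta_\ell,\omega\rangle=1$ for all $\ell$. Apply the Cauchy–Schwarz inequality to $\omega$ and $\sum_\ell p_\ell\eta_\ell$.

(ii) By (6), $r_\ell$ is the average of $F_\ell'/F_\ell'(1)$ over $[c_{\ell-1},1]$. This function is convex there, because its Taylor coefficients are non-negative. Its endpoint values are $e_\ell$ and $1$. Hence $r_\ell\le(1+e_\ell)/2$. Using $x-1\le\log_2x$ on $[1,2]$, we obtain
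$$t_\ell=\frac2{1+e_\ell}-1\le\log_2\frac2{1+e_\ell}\le\log_2\frac1{r_\ell}.$$
Sum over $\ell$. The bound $\Lambda_{mn}\le L$ follows from $t_\ell\le1$. ∎

Let $\bar c_{mn}=\sum_\ell w_\ell c_{\ell-1}/\sum_\ell w_\ell$ be the correlation averaged over the layers.

**Theorem 4.2.** *Every network of Section 2.1 satisfies*
$$V\ \ge\ \frac1N\sum\frac{\bar c_{mn}^{\,2}}{\Lambda_{mn}}\ \ge\ \frac1N\sum\frac{\bar c_{mn}^{\,2}}{\min\{L,1+R_{mn}\}},$$
*where the sums run over ordered pairs $m\ne n$ with $C_0(m,n)\ge0$. Moreover,*
$$\|\mu\|_\infty\ge\bar\mu(1+V),\qquad\lambda_{\max}\ge\frac{\bar\mu}{N}(1+V)-o_{\mathbb P}(1).$$
*If the network is critical, then $\bar c_{mn}\ge C_0(m,n)$ for these pairs. In particular, (1) holds.*

*Proof.* The second moment of $\mu$ is
$$\frac1N\sum_{m,n}\tau\big(\mathbf H(m,n)\mathbf H(m,n)^*\big).$$
Every term is non-negative, and each diagonal term is at least $\bar\mu^2$.

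Consider $m\ne n$ with $c_0\ge0$. All factors in (3) are non-negative, and $\beta_k\ge1$. Lemma 4.1(i) with $p_\ell=w_\ell c_{\ell-1}$ bounds the term below by $\bar\mu^2\bar c_{mn}^{\,2}/\Lambda_{mn}$. Together with Lemma 4.1(ii), this proves the bounds on $V$.

Since $H\ge0$, we have $\|H\|\ge\operatorname{tr}(H^2)/\operatorname{tr}(H)\to\bar\mu(1+V)$. The same inequality applies to $\|\mu\|_\infty$.

Finally, Jensen's inequality gives
$$c_\ell=\sum_ja_j^2c_{\ell-1}^j\ \ge\ c_{\ell-1}^{F_\ell'(1)}.\tag{7}$$
In a critical network $F'_\ell(1)=1$, so $c_\ell\ge c_0$. ∎

The scalar NTK is $\tau(\mathbf H(m,n))=\sum_\ell w_\ell c_{\ell-1}E_{\ell L}$. Take a critical network that is linear except for its last activation, with $0\le e_{L-1}\le1/L$. Its off-diagonal scalar NTK is at most $2$, whatever the depth. Yet $\Lambda_{mn}\le2$, so Theorem 4.2 still gives an eigenvalue of order $L$.

### 4.2 Monotone Activations

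For monotone activations, dynamical isometry itself limits the effective depth.

**Corollary 4.3.** *Suppose that every $\varphi^\ell$ is monotone. Let $V_J$ be the relative variance of the limit spectrum of $J(n)J(n)^\top$. Then $\Lambda_{mn}\le1+V_J/2$ whenever $C_0(m,n)\ge0$.*

*Proof.* Put $v_\ell^\circ=\tau(d_\ell(n)^4)/\chi_\ell^2-1$. Equation (4) with $m=n$ gives $V_J=\beta_1-1=\sum_\ell v_\ell^\circ$.

The element $d=d_\ell(n)$ has constant sign, so Hölder's inequality gives $\tau(d^2)^3\le\tau(d)^2\tau(d^4)$. Therefore
$$e_\ell\ge\frac{F_\ell'(0)}{F_\ell'(1)}=\frac{\tau(d)^2}{\tau(d^2)}\ge\frac1{1+v_\ell^\circ}.$$
It follows that $t_\ell\le v_\ell^\circ/2$. ∎

Consider the hard tanh and shifted ReLU networks under Assumptions 4.1 and 4.2 of Hayase and Karakida (2021). There $\sigma_\ell$, $q_\ell$ and $\chi_\ell=\chi$ do not depend on $\ell$. In their notation, $V_J\to\varepsilon_1$ and $\chi^L\to\exp(-\varepsilon_1-\varepsilon_2)$.

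Put $K=\max\{1,\exp(-\varepsilon_1-\varepsilon_2)\}$. If all input correlations are at least $c>0$, then (7) gives $\bar c_{mn}\ge c^{K+o(1)}$. Hence, as $L\to\infty$,
$$V\ \ge\ (N-1)\,\frac{c^{2K}-o(1)}{1+\varepsilon_1/2}.$$
Concentration therefore fails at $N=2$, even as $\varepsilon_1,\varepsilon_2\to0$. Moreover, $\lambda_{\max}$ has order $L$ uniformly in $N$. The block-diagonal approximation underestimates it by a factor of order $N$.

### 4.3 Isometric Networks Attaining the Bound

**Theorem 4.4.** *Fix $L,N\ge2$, a positive definite correlation matrix $C_0$, and $1\le R\le L$. Let $q_0=\sigma_\ell=1$. There is a piecewise linear function $\varphi$, with finitely many pieces and slopes $\pm1$, such that the network using $\varphi$ in every layer has the following properties.*

*(i) It is critical, its Jacobians are orthogonal, and $\|H(n,n)-LI\|\to0$ for each $n$.*

*(ii) Its contraction is at most $R$.*

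*(iii) $V\le4(N-1)/R$.*

*(iv) $\|\mu\|_\infty\le L(1+6\sqrt{N/R})^2$, and (2) holds with probability tending to one as $M\to\infty$.*

The idea is to imitate an affine contraction by a fine zigzag. The forward pass sees the contraction, while the backward pass sees nearly independent signs. Put
$$\kappa=\frac R{2L}\le\frac12,\qquad a=\sqrt{1-\kappa}.$$
Let $s(t)=1$ if the fractional part of $t$ is less than $(1+a)/2$, and $s(t)=-1$ otherwise. Thus $s$ has mean $a$. For $\delta>0$, define $\psi_\delta$ by $\psi_\delta(0)=0$ and
$$\psi_\delta'(x)=\begin{cases}s(x/\delta),&|x|<1/\delta,\\1,&|x|>1/\delta.\end{cases}$$
The difference $|\psi_\delta(x)-ax|$ is at most $2\delta$ for $|x|\le1/\delta$, and at most $2|x|$ everywhere. So $\psi_\delta(Z)\to aZ$ in $L^2$ for a standard Gaussian $Z$.

For small $\delta$ we can therefore add a constant, tending to $\sqrt\kappa$, to obtain $\varphi_\delta$ with $\mathbb E\varphi_\delta(Z)^2=1$. The resulting network is critical. We now let $\delta\to0$ with $L$, $N$, $R$ and $C_0$ fixed.

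Let $P$ be the $N\times N$ projection whose entries all equal $1/N$. The correlation map of $\varphi_\delta$ tends uniformly to $c\mapsto\kappa+a^2c$. Hence
$$C_\ell\to(1-a^{2\ell})NP+a^{2\ell}C_0 .\tag{8}$$
These limits are positive definite, so the density of $Z^\ell$ converges in $L^1$. The Riemann–Lebesgue lemma for periodic functions then gives the convergence in law
$$\big(Z^\ell,\varphi_\delta'(Z^\ell)\big)\Rightarrow(Z,S).\tag{9}$$
Here $Z$ is the limiting Gaussian vector, and $S_1,\dots,S_N$ are independent signs of mean $a$, independent of $Z$. In particular, $e_\ell\to1-\kappa$ for every pair $m\ne n$.

We need two more lemmas, which are proved in Appendices B and C. Write $\mathbf d_\ell=\operatorname{diag}(d_\ell(n))_n$ and $\mathbf b_\ell=\operatorname{diag}(b_\ell(n))_n$.

**Lemma 4.5.** *For all sufficiently small $\delta$,*
$$\Big\|\sum_{\ell=1}^L\mathbf b_\ell P\,\mathbf b_\ell^*\Big\|\le\frac LN+4\sqrt{\frac L{N\kappa}}+\frac{12}\kappa .$$

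**Lemma 4.6.** *For every $\epsilon>0$ and all sufficiently small $\delta$, we have $\big|\|H\|-\|\mathbf H\|\big|\le\epsilon$ with probability tending to one as $M\to\infty$.*

*Proof of Theorem 4.4.* Take $\varphi=\varphi_\delta$ with $\delta$ small.

(i) Every $B_\ell(n)$ is orthogonal, so $H(n,n)=\sum_\ell M^{-1}\|x^{\ell-1}(n)\|^2I$. Each coefficient tends to one.

(ii) By (6) and (8),
$$R_{mn}\to(L-1)\log_2\frac1{1-\kappa}\le2\kappa(L-1)<R .$$

(iii) In (3) we have $w_\ell=\beta_\ell=1$, $|c_\ell|\le1$ and $E_{k\ell}\to(1-\kappa)^{|k-\ell|}$. Therefore
$$\limsup_{\delta\to0}V\le\frac{N-1}L\cdot\frac{2-\kappa}\kappa<\frac{4(N-1)}R .$$

(iv) By (8) and $\|C_0\|\le N$, we have $C_\ell/N\le P+(a^{2\ell}+o(1))I$. Also $\mathbf H=\sum_\ell\mathbf b_\ell C_{\ell-1}\mathbf b_\ell^*$, and each $\mathbf b_\ell$ is unitary. Lemma 4.5 and $\sum_{\ell\ge0}a^{2\ell}=1/\kappa$ give
$$\frac{\|\mathbf H\|}N\le\frac LN+4\sqrt{\frac L{N\kappa}}+\frac{13}\kappa+o(1)=\frac LN\Big(1+4\sqrt{\frac{2N}R}+\frac{26N}R\Big)+o(1).$$
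For small $\delta$ this lies below the right side of (2) by a fixed margin. Since $\|\mu\|_\infty=\|\mathbf H\|$, Lemma 4.6 completes the proof. ∎

### 4.4 Batch Size and Training Dynamics

Theorems 4.2 and 4.4 combine as follows.

**Corollary 4.7.** *Fix $c>0$, and suppose that all input correlations are at least $c$. Consider critical networks with contraction at most $R$, where $1\le R\le L$.*

*(i) In the wide limit, the smallest achievable $\lambda_{\max}$ lies between*
$$\frac LN+\frac{c^2}4\cdot\frac LR\qquad\text{and}\qquad\Big(\sqrt{\frac LN}+6\sqrt{\frac LR}\Big)^2 .$$

*(ii) Along a sequence of triples $(L,N,R)$, concentration at the maximum is achievable if and only if $N/R\to0$.*

*Both statements remain true if exact dynamical isometry is required.*

*Proof.* For (i), use (1) with $\frac{N-1}{N(1+R)}\ge\frac1{4R}$, and use (2). For (ii), every such network has $\|\mu\|_\infty/\bar\mu\ge1+c^2N/(4R)$. The network of Theorem 4.4 has $\|\mu\|_\infty/\bar\mu\le(1+6\sqrt{N/R})^2$. ∎

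Allowing $R>L$ does not change these orders, since $\Lambda_{mn}\le L$.

Now consider gradient descent on the loss $(2MN)^{-1}\sum_n\|f_\theta(x(n))-y(n)\|^2$, with $f_\theta$ linearized at initialization. One step of size $\eta$ multiplies the residual by $I-\eta H/N$. The stability threshold is therefore $2/\lambda_{\max}$.

By Corollary 4.7, the best achievable threshold has order $\min(N,R)/L$. A learning rate independent of depth thus requires both the batch size and the contraction to be proportional to $L$. These two conditions also suffice.

## 5 Conclusion

We have determined the range of batch sizes to which the concentration theorem of Hayase and Karakida can be extended on positively correlated data. With monotone activations and dynamical isometry, it does not extend to two samples. With arbitrary activations, it extends exactly to $N=o(\min\{L,R\})$. Thus a batch FIM can be isotropic only if the network is far from preserving distances, even when its Jacobian is orthogonal.

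Some limitations remain. The two bounds match up to constants that depend on $c$, and the width tends to infinity first. Some correlation is necessary for the lower bound, since a linear network with orthogonal inputs has $\mathbf H=LI$. The constructed activation has very fine teeth and depends on $L$, $R$ and $C_0$, so it proves optimality but is not a practical proposal. All statements concern initialization.

## A Proof of Lemma 3.1

**Forward pass.** Let $X^\ell$ and $Y^\ell$ be the $M\times N$ matrices with columns $x^\ell(n)$ and $h^\ell(n)$. For a fixed $M\times N$ matrix $X$ and a Haar matrix $O$,
$$OX\overset{d}{=}G(G^\top G)^{-1/2}(X^\top X)^{1/2},\tag{10}$$
where $G$ is $M\times N$ with independent standard Gaussian entries.

Suppose that $X^\top X/M\to\Sigma$. By the law of large numbers, the empirical law of the rows of $OX$ tends to $\mathcal N(0,\Sigma)$ in the Wasserstein distance $\mathcal W_2$. The same holds for any set of rows that has positive density and is chosen independently of $O$.

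The activations are Lipschitz. Induction on $\ell$ therefore shows that the empirical law of the rows of $Y^\ell$ tends to the law of $Z^\ell$, and that $(X^\ell)^\top X^\ell/M\to q_\ell C_\ell$. The derivatives are bounded and almost everywhere continuous. So the joint moments of $(\sigma_{\ell+1}D_\ell(n))_n$ tend to those of $(d_\ell(n))_n$.

**Resampling.** Let $\mathcal F$ be the $\sigma$-field generated by all the $Y^\ell$. Given $\mathcal F$, the matrices $O_\ell$ are independent, and $O_\ell$ is uniform on $\{O:\sigma_\ell OX^{\ell-1}=Y^\ell\}$.

We may generate them in order as follows. Let $O'$ be Haar, conditionally on $\mathcal F$ and the earlier choices. Choose an orthogonal matrix $T$, measurably in terms of $\mathcal F$ and $O'X^{\ell-1}$, such that $\sigma_\ell TO'X^{\ell-1}=Y^\ell$. Then $TO'$ has the required conditional law, because its law is invariant under right multiplication by the stabilizer of $X^{\ell-1}$.

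Let $\tilde O_1,\dots,\tilde O_L$ be independent Haar matrices, independent of $\mathcal F$. Define $\tilde B_\ell(n)$ and $\tilde H$ by replacing each $O_\ell$ with $\tilde O_\ell$, while keeping the matrices $D_\ell(n)$ and the Gram matrices.

Take $O'=\tilde O_\ell$, and let $T$ be a product of at most $N$ reflections. Then $B_\ell(n)-\tilde B_\ell(n)$ and $H-\tilde H$ have bounded rank and bounded norm. They do not affect limit moments.

**Freeness.** The matrices $U_\ell=\tilde O_L\cdots\tilde O_{\ell+1}$, for $1\le\ell<L$, are independent and Haar. Put $\tilde d_\ell(n)=\sigma_{\ell+1}U_\ell D_\ell(n)U_\ell^\top$. Then
$$\tilde B_\ell(m)\tilde B_\ell(n)^\top=\tilde d_{L-1}(m)\cdots\tilde d_\ell(m)\,\tilde d_\ell(n)\cdots\tilde d_{L-1}(n).\tag{11}$$
Every subsequence has a further subsequence along which the forward statistics converge almost surely. Along it, apply (F2) conditionally on $\mathcal F$. ∎

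## B Proof of Lemma 4.5

**Decomposition by the first letter.** Let $\mathcal A_\ell$ be the unital algebra generated by $d_\ell(1),\dots,d_\ell(N)$. A reduced word is a product of centered elements in which neighbors come from different algebras $\mathcal A_\ell$. The $L^2$-space of the free product is the orthogonal sum
$$\mathcal K=\mathbb C1\oplus\mathcal K_1\oplus\dots\oplus\mathcal K_{L-1},$$
where $\mathcal K_\ell$ is the closed span of the reduced words that begin in $\mathcal A_\ell$. Norms can be computed from the left action on $\mathbb C^N\otimes\mathcal K$. For $1\le\ell\le L$, put
$$\mathcal L_\ell=\mathbb C^N\otimes\Big(\mathbb C1\oplus\bigoplus_{j<\ell}\mathcal K_j\Big).$$
These spaces and their orthogonal complements are invariant under $M_N(\mathbb C)$.

Let $\mathcal E=\mathrm{id}\otimes\tau$. Take $X\in M_N(\mathbb C)\otimes\mathcal A_\ell$, and let $u$ belong to $\mathcal L_\ell$ or to $\mathcal L_{\ell+1}^\perp$. No word in $u$ begins in $\mathcal A_\ell$, so $(X-\mathcal E[X])u\in\mathbb C^N\otimes\mathcal K_\ell$. Consequently,
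$$\langle u,Xu\rangle=\langle u,\mathcal E[X]u\rangle,\qquad\mathbf d_\ell\mathcal L_\ell\subset\mathcal L_{\ell+1},\qquad\mathbf d_\ell\mathcal L_{\ell+1}^\perp\subset\mathcal L_\ell^\perp.\tag{12}$$

Each $\mathbf d_\ell$ is a self-adjoint unitary. By (9), the matrix $G_\ell=\mathcal E[\mathbf d_\ell P\mathbf d_\ell]$ tends to $(1-\kappa)P+\kappa I/N$ as $\delta\to0$. Checking the two eigenvalues of this limit gives
$$G_\ell\le(1-\kappa)P+\frac\kappa NI+o(1)I,\qquad G_\ell-G_\ell^2\le\kappa\Big(P+\frac1NI\Big)+o(1)I.\tag{13}$$

Fix a unit vector $y$, and put $y_\ell=\mathbf b_\ell^*y$. Then $y_{\ell+1}=\mathbf d_\ell y_\ell$ and $\|y_\ell\|=1$. We must bound
$$Q=\sum_{\ell=1}^L\|Py_\ell\|^2 .$$
Split $y_\ell=u_\ell+u_\ell'$, with $u_\ell\in\mathcal L_\ell$ and $u'_\ell\in\mathcal L_\ell^\perp$. All $o(1)$ terms below are uniform in $y$.

**Forward part.** Put $\xi_\ell=u_{\ell+1}-\mathbf d_\ell u_\ell$. By (12), $\xi_\ell$ is the projection of $\mathbf d_\ell u_\ell'$ onto $\mathcal L_{\ell+1}$. Hence $\xi_\ell$ is orthogonal to $\mathbf d_\ell\mathcal L_\ell$, and
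$$\|u_1\|^2+\sum_{\ell<L}\|\xi_\ell\|^2=\|u_L\|^2\le1.\tag{14}$$

Since $G_\ell u_\ell\in\mathcal L_\ell$, the same orthogonality gives
$$\langle P\mathbf d_\ell u_\ell,\xi_\ell\rangle=\big\langle\mathbf d_\ell(\mathbf d_\ell P\mathbf d_\ell-G_\ell)u_\ell,\ \xi_\ell\big\rangle .$$
The operator $\mathbf d_\ell P\mathbf d_\ell$ is a projection. So (12) gives
$$\|P\mathbf d_\ell u_\ell\|^2=\langle u_\ell,G_\ell u_\ell\rangle,\qquad\|(\mathbf d_\ell P\mathbf d_\ell-G_\ell)u_\ell\|^2=\langle u_\ell,(G_\ell-G_\ell^2)u_\ell\rangle .$$
Write $p_\ell=\|Pu_\ell\|^2$ and $n_\ell=\|u_\ell\|^2/N$. Expanding $\|P(\mathbf d_\ell u_\ell+\xi_\ell)\|^2$ and using (13), we get
$$p_{\ell+1}\le(1-\kappa)p_\ell+\kappa n_\ell+2\sqrt{\kappa(p_\ell+n_\ell)}\,\|\xi_\ell\|+\|\xi_\ell\|^2+o(1).$$
Let $Q_1=\sum_\ell p_\ell$ and $A_1=\sum_\ell n_\ell$. Sum over $\ell$, using $p_1\le\|u_1\|^2$, (14) and the Cauchy–Schwarz inequality. This gives
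$$\kappa Q_1\le\kappa A_1+2\sqrt{\kappa(Q_1+A_1)}+1+o(1).\tag{15}$$

**Backward part.** We also have $y_\ell=\mathbf d_\ell y_{\ell+1}$. The relations (12) are unchanged if we reverse the order of the layers and replace each $\mathcal L_\ell$ by $\mathcal L_\ell^\perp$. Thus (15) also holds for
$$Q_2=\sum_\ell\|Pu'_\ell\|^2,\qquad A_2=\frac1N\sum_\ell\|u'_\ell\|^2 .$$

**Conclusion.** We have $Q_1+Q_2=Q$ and $A_1+A_2=A$, where $A=L/N$. Put $\gamma=\sqrt{2/\kappa}$. Adding the two inequalities gives
$$Q\le A+2\gamma\sqrt{Q+A}+\gamma^2+o(1).$$
Solving this quadratic inequality yields $\sqrt{Q+A}\le\gamma+\sqrt{2\gamma^2+2A}+o(1)$. Hence
$$Q\le A+2\sqrt2\,\gamma\sqrt A+(3+2\sqrt2)\gamma^2+o(1).$$
Since $2\sqrt2\,\gamma=4/\sqrt\kappa$ and $2(3+2\sqrt2)<12$, the lemma follows. ∎

## C Proof of Lemma 4.6

The finite-rank correction in Appendix A could create outlying eigenvalues. We first find the norm of $\tilde H$. We then couple $H$ and $\tilde H$ so that their norms are close.

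**Step 1: for fixed $\delta$, $\|\tilde H\|\to\|\mathbf H\|$.** For a sign pattern $z\in\{\pm1\}^N$, let $I_{\ell,z}$ be the set of indices $i$ with $(\varphi_\delta'(h_i^\ell(n)))_n=z$. Let $\Pi_{\ell,z}$ be the coordinate projection onto this set. Then
$$\operatorname{tr}\Pi_{\ell,z}\to\pi_{\ell,z}=\mathbb P\big(\varphi_\delta'(Z^\ell)=z\big)>0 .$$
As in Appendix A, we condition on $\mathcal F$ and pass to subsequences. By (11), $\tilde H$ is a polynomial in the projections $U_\ell\Pi_{\ell,z}U_\ell^\top$, with convergent $N\times N$ coefficients. It suffices to realize these projections so that they converge strongly.

Their joint law depends only on their ranks. We may therefore permute the coordinates in each layer so that every product $\prod_\ell\Pi_{\ell,z_\ell}$ has a positive limit trace. The deterministic family $(\Pi_{\ell,z})$ then converges strongly.

Let $\Xi_\ell$ be the off-diagonal $M\times M$ blocks of independent GOE matrices of size $2M$. Their entries are independent Gaussians. Apply (F3) with the deterministic matrices $I_2\otimes\Pi_{\ell,z}$ and the $2\times2$ block matrix units. It shows that $(\Xi_\ell,\Pi_{\ell,z})$ converges strongly.

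Order the sign patterns, and let $\Pi$ be a proper partial sum of the $\Pi_{\ell,z}$ in one layer. Its limit trace is less than one. So the non-zero eigenvalues of $\Xi_\ell\Pi\Xi_\ell^\top$ stay bounded away from zero (Silverstein, 1985). The projection onto its range is therefore eventually a fixed continuous function of it.

As $\Pi$ varies, these ranges form a uniformly distributed flag. The successive differences of the range projections thus have the law of $(U_\ell\Pi_{\ell,z}U_\ell^\top)_z$, independently across layers. They converge strongly, and (F2) identifies the limit as the free one.

**Step 2: coupling.** Define permutation matrices $\Gamma_0=I,\Gamma_1,\dots,\Gamma_L$ in order. Given $\Gamma_{\ell-1}$, put
$$\tilde Y^\ell=\tilde O_\ell\Gamma_{\ell-1}^\top X^{\ell-1}.$$
Among the permutations that preserve every set $I_{\ell,z}$, let $\Gamma_\ell$ minimize the Frobenius norm $\|\Gamma_\ell\tilde Y^\ell-Y^\ell\|_F$. For $\ell<L$, the matrix $\Gamma_\ell$ commutes with every $D_\ell(n)$.

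On $I_{\ell,z}$, the empirical law of the rows of $Y^\ell$ tends in $\mathcal W_2$ to the law of $Z^\ell$ conditioned on $\varphi'_\delta(Z^\ell)=z$. By (10), that of $\tilde Y^\ell$ tends to the unconditioned law. Hence
$$\frac1M\|\Gamma_\ell\tilde Y^\ell-Y^\ell\|_F^2\ \to\ \sum_z\pi_{\ell,z}\,\mathcal W_2^2\Big(\operatorname{law}\big(Z^\ell\mid\varphi_\delta'(Z^\ell)=z\big),\ \operatorname{law}(Z^\ell)\Big).$$
The right side tends to zero as $\delta\to0$. Indeed, (9) shows that both laws have the same weak limit. Their fourth moments stay bounded, because each $\pi_{\ell,z}$ has a positive limit.

The matrices $\Gamma_\ell\tilde Y^\ell$ and $Y^\ell$ have the same Gram matrix. Multiply both on the right by its inverse square root, obtaining matrices $A$ and $A'$ with orthonormal columns. By (8), the smallest eigenvalue of $C_{\ell-1}$ stays bounded below as $\delta\to0$. So, given $0<\epsilon'<1/2$, for all small $\delta$ we have $\|A-A'\|\le\epsilon'$ with probability tending to one.

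On this event, the matrix
$$K=A'A^\top+(I-A'A'^\top)(I-AA^\top)$$
satisfies $KA=A'$, $K^\top A'=A$ and $\|K-I\|\le2\epsilon'$. Its orthogonal polar factor $T_\ell$ therefore satisfies
$$T_\ell\Gamma_\ell\tilde Y^\ell=Y^\ell,\qquad\|T_\ell-I\|\le4\epsilon'.$$
Off this event, choose any orthogonal $T_\ell$ satisfying the first identity.

Apply the resampling rule of Appendix A with $O'=\tilde O_\ell\Gamma_{\ell-1}^\top$. It shows that we may take
$$O_\ell=T_\ell\,\Gamma_\ell\,\tilde O_\ell\,\Gamma_{\ell-1}^\top .$$
In the product $B_\ell(n)$, replace every $T_k$ by $I$. The inner permutations then cancel, since they commute with the derivatives. All factors are orthogonal, so
$$\big\|B_\ell(n)-\Gamma_L\tilde B_\ell(n)\Gamma_\ell^\top\big\|\le4L\epsilon'.$$
It follows that, with probability tending to one,
$$\big\|H-(I_N\otimes\Gamma_L)\,\tilde H\,(I_N\otimes\Gamma_L)^\top\big\|\le C\epsilon',$$
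where $C$ depends only on $L$ and $N$. Choose $\epsilon'$ with $C\epsilon'<\epsilon$, and apply Step 1. ∎
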